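\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathscr H}
\newcommand{\RR}{\mathscr R}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Conditioning Bergman processes on arbitrary Borel sets]
{Conditioning the Bergman determinantal point processes of the disc on an arbitrary Borel set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the conditional measures of the determinantal point process with the Bergman kernel of the disc, for each weight $(1-|z|^2)^{\alpha-1}$, $\alpha>0$, when the configuration is fixed outside an arbitrary Borel set $B$. Almost surely, the conditional kernel is the reproducing kernel of a space of holomorphic functions vanishing at the fixed particles. The squared norm is the Bergman integral over $B$ plus an explicit non-random boundary term. If $\int_B|\zeta-x|^{-2}dA(x)$ diverges for almost every $\zeta$ on the unit circle, the kernel is an orthogonal projection; otherwise it has no non-zero invariant vector. For relatively compact $B$ one recovers the L-ensemble found by Bufetov.
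\end{abstract}

\maketitle

\section{Introduction}

\subsection{Formulation of the main results}

This paper determines the conditional law of the zeros of the Gaussian power series $\sum a_nz^n$, with independent standard complex Gaussian $a_n$, given the zeros that lie in an arbitrary Borel subset of the unit disc $\DD$. Peres and Vir\'ag \cite{PV} showed that these zeros form the determinantal point process with the Bergman kernel, and we treat all the classical weighted Bergman kernels at once. Our method is to write the Cauchy formula for a meromorphic function with poles at the unknown particles and to average the residues using the formula of Bufetov and Qiu \cite{BQ} for Palm measures.

Fix $\alpha>0$, let $A$ be the area measure, and put
\[
d\mu(z)=\frac{\alpha}{\pi}(1-|z|^2)^{\alpha-1}dA(z),\qquad
K(z,w)=\frac1{(1-z\bar w)^{\alpha+1}},\qquad
d\rho(z)=\frac{\alpha\,dA(z)}{\pi(1-|z|^2)^2}.
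\]
Thus $K$ is the kernel of the orthogonal projection of $L^2(\DD,\mu)$ onto the subspace $A^2(\mu)$ of holomorphic functions. The determinantal measure $\Prob$ induced by $K$ on the space $\Conf(\DD)$ of locally finite configurations is M\"obius invariant and has intensity $\rho$. The Peres--Vir\'ag process is the case $\alpha=1$.

Let $\DD=B\sqcup C$ be a partition into Borel sets, and let $\Prob(\,\cdot\,|Y;C)$ be the law of $X\cap B$ given that $X\cap C=Y$. The words ``almost every $Y$'' refer to the law of $X\cap C$. For $\alpha=1$ and $B$ open and relatively compact, Bufetov \cite[Theorem 1.2]{Buf} identified $\Prob(\,\cdot\,|Y;C)$ as an explicit L-ensemble. For relatively compact $C$ the conditional measure is induced by an explicit projection. For a general partition, Bufetov, Qiu and Shamov \cite[Lemma 1.11]{BQS} proved that it is determinantal, the kernel being a martingale limit along an exhaustion of $C$. We identify this limit, with no assumption on the partition.

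Let $m$ be the normalized arc length on $\TT=\partial\DD$ and $\|\cdot\|_p$ the norm of $L^p(\TT,m)$. For $h$ holomorphic in $\DD$, write
\[
\tilde h(z)=(1-|z|^2)^{\alpha/2}h(z),\qquad \tilde h_r(\zeta)=\tilde h(r\zeta),\qquad
[h]=\sup_{1\le p<2}\ \limsup_{r\to1}\|\tilde h_r\|_p .
\]
The seminorm $[\,\cdot\,]$ depends neither on the configuration nor on the partition. It vanishes on $A^2(\mu)$, since integral means increase with the radius. Define
\begin{equation}\label{space}
\HH_Y=\Big\{h\text{ holomorphic in }\DD:\ h|_Y=0,\quad
\|h\|^2:=\int_B|h|^2d\mu+[h]^2<\infty\Big\}.
\end{equation}

\begin{theorem}\label{main}
Let $\alpha>0$ and let $\DD=B\sqcup C$ be any Borel partition. For almost every $Y$, the space $\HH_Y$ is a Hilbert space with a reproducing kernel $K_Y$, and $\Prob(\,\cdot\,|Y;C)$ is the determinantal measure on $(B,\mu)$ with the kernel $K_Y$. Moreover, for all $w\in\DD$,
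\begin{equation}\label{extremal}
K_Y(w,w)=\max\Big\{|h(w)|^2:\ h|_Y=0,\ \int_B|h|^2d\mu+\limsup_{r\to1}\|\tilde h_r\|_2^2\le1\Big\},
\end{equation}
the maximum being taken over holomorphic functions in $\DD$.
\end{theorem}

For $\alpha=1$ and $h=\sum h_nz^n$, the boundary term in \eqref{extremal} is the upper Abel mean of the sequence $|h_n|^2$. Whether the boundary term contributes to the norm of $\HH_Y$ is decided by the set
\[
E=\Big\{\zeta\in\TT:\ \int_B\frac{dA(x)}{|\zeta-x|^2}<\infty\Big\}.
\]

\begin{theorem}\label{dichotomy}
In the setting of Theorem \ref{main}, the following holds for almost every $Y$.
\begin{enumerate}
\item If $m(E)=0$, then $[h]=0$ for all $h\in\HH_Y$, and $K_Y$ is an orthogonal projection in $L^2(B,\mu)$.
\item If $m(E)>0$, then $[h]>0$ for all non-zero $h\in\HH_Y$, and $1$ is not an eigenvalue of $K_Y$ in $L^2(B,\mu)$. Hence $K_Y=L(1+L)^{-1}$ for a non-negative self-adjoint, possibly unbounded, operator $L$. Furthermore, $Y$ is a uniqueness set for $A^2(\mu)$.
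\end{enumerate}
\end{theorem}

A half-disc falls under the second case. A union of annuli $\{\delta_j<1-|z|<2\delta_j\}$ falls under the first, however fast $\delta_j\to0$. For $B=\varnothing$ the uniqueness statement is a case of \cite[Theorem 1.5]{BQS}. The integral defining $E$ is of the kind that occurs in criteria for minimal thinness, cf.\ \cite{Dahl}. The alternative resembles the one found by Aleman, Richter and Sundberg \cite{ARS} for closures of polynomials in $L^t$-spaces. Neither of these two works is used below.

To compare with \cite{Buf}, let $b_x(z)=\frac{|x|}{x}\frac{x-z}{1-\bar xz}$, $b_0(z)=z$, be the Blaschke factors, and put $r_n=1-e^{-\sqrt n}$, $n\ge0$. For a configuration $X$ set
\begin{equation}\label{fdef}
f_X(z)=\kappa\lim_{n\to\infty}\exp\Big(-\int_{|x|<r_n}\log|x|\,d\rho(x)\Big)\prod_{x\in X,\ |x|<r_n}b_x(z)
\end{equation}
and
\[
L_X(z,w)=\frac{f_X(z)\overline{f_X(w)}}{1-z\bar w}.
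\]
The limit exists almost surely, and $\kappa>0$ is fixed by the condition $\E|f_X(0)|^2=1$. The function $f_X$ is not new. For $\alpha=1$ it is, up to a phase, the Gaussian series recovered from its zeros as in \cite[Theorem 6]{PV}. For general $\alpha$ it is, up to a phase and a constant, the random function constructed by Fang, Guo, Hou and Zhou \cite{FGHZ}.

\begin{corollary}\label{blaschke}
Assume that $\int_B(1-|x|)^{-1}dA(x)<\infty$. Then, for almost every $Y$, the limit $f_Y$ exists,
\[
\HH_Y=\Big\{f_Yg:\ g\in H^2,\ \int_B|f_Yg|^2d\mu<\infty\Big\},
\]
and $[f_Yg]=\|g\|_{H^2}$ on this space. If moreover $\rho(B)<\infty$, then $L_Y$ is of trace class in $L^2(B,\mu)$ and $\Prob(\,\cdot\,|Y;C)$ is the L-ensemble
\begin{equation}\label{Lens}
\frac1{\det(1+L_Y)}\sum_{k\ge0}\frac1{k!}\det\big(L_Y(x_i,x_j)\big)_{i,j=1}^k\,d\mu(x_1)\cdots d\mu(x_k).
\end{equation}
\end{corollary}

For $\alpha=1$ and $B$ open and relatively compact, \eqref{Lens} is the theorem of \cite{Buf}. There the reference measure is $\rho$, and each factor $\overline\Psi_q$ in the displayed L-kernel should be read as $((1-|q|^2)\overline\Psi_q)^{1/2}$, in accordance with Proposition 1.3 of that paper. If $\rho(B)=\infty$, then $B$ almost surely contains infinitely many particles, by \eqref{var} below, so no formula of the type \eqref{Lens} can hold.

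\subsection{Palm measures and the function $f_X$}

\subsubsection{Notation}
We write $\lesssim$ for an inequality up to a constant factor, and often write $f$ for $f_X$. For any function $u$ on $\DD$ we put $u_r(\zeta)=u(r\zeta)$. For holomorphic $h$ and $r_n\le r\le r_{n+1}$, monotonicity of integral means gives
\begin{equation}\label{mono}
\gamma_n^{-1}\|\tilde h_{r_n}\|_p\le\|\tilde h_r\|_p\le\gamma_n\|\tilde h_{r_{n+1}}\|_p,\qquad
\gamma_n=\Big(\frac{1-r_n^2}{1-r_{n+1}^2}\Big)^{\alpha/2}\to1 .
\end{equation}
Upper and lower limits of $\|\tilde h_r\|_p$ can therefore be computed along $r_n$. We shall use the standard bound for determinantal processes with Hermitian kernels,
\begin{equation}\label{var}
\Var\sum_{x\in X}\phi(x)\le\int|\phi|^2d\rho .
\end{equation}

Let $\mathscr Z$ be the Borel set of simple configurations for which the limit \eqref{fdef} exists locally uniformly and is not identically zero. For $X\in\mathscr Z$, Hurwitz's theorem shows that the zeros of $f_X$ are simple and are exactly the particles of $X$. Adding or removing a particle preserves $\mathscr Z$, and
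\begin{equation}\label{add}
f_{X\cup\{x\}}=b_xf_X .
\end{equation}
Finally, set
\[
\Psi(z)=|\tilde f_X(z)|^2,\qquad \lambda(z)=\min_{x\in X}|b_x(z)|,\qquad N(z)=\#\{x\in X:|b_x(z)|<1/2\}.
\]

\begin{proposition}\label{prop-f}
\begin{enumerate}
\item[(a)] $\Prob(\mathscr Z)=1$, and $\Psi(z)$ is the density with respect to $\Prob$ of the reduced Palm measure $\Prob^z$.
\item[(b)] The expectations of $\Psi(z)^a$ for $a>-1$, of $(\lambda(z)^2/\Psi(z))^{3/2}$, and of $N(z)^k$ for $k\in\mathbb N$ are finite and independent of $z$.
\item[(c)] $\Var\int\phi\,\Psi\,d\rho\lesssim\int|\phi|^2d\rho$ for all bounded compactly supported $\phi$.
\item[(d)] For each $k\in\mathbb N$, the variable $\Lambda_k=\sup_{r<1}\int\Psi_r^k\,dm$ is integrable, and almost surely $\Psi_{r_n}\to1$ weakly in $L^k(\TT)$.
\end{enumerate}
\end{proposition}

Part (a) is a reformulation of \cite[Theorem 1.4]{BQ}, and the moments of $\Psi(z)$ are computed exactly in \cite{FGHZ}. By (b) and subharmonicity, $\sup_{|z|\le r}|f(z)|$ has all moments for each $r<1$.

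\subsubsection{The Campbell formula for conditional measures}
Let $\Prob_Y$ be the law of the whole configuration $X$ given $X\cap C=Y$, and let $\E_Y$ be its expectation. A $\Prob$-null set is $\Prob_Y$-null, and a $\Prob$-integrable function is $\Prob_Y$-integrable, for almost every $Y$. In particular we may and do assume that $\E_Y\Lambda_k<\infty$ for all $k$.

Note that $\Psi(x)\,d\rho(x)=L_X(x,x)\,d\mu(x)$. For almost every $Y$, the identity
\begin{equation}\label{gnz}
\E_Y\sum_{x\in X\cap B}\Phi(x,X)=\E_Y\int_B\Phi(x,X\cup\{x\})\,L_X(x,x)\,d\mu(x)
\end{equation}
holds for \emph{all} non-negative Borel $\Phi$, and hence for all $\Phi$ for which one side converges absolutely. Indeed, with $\E$ in place of $\E_Y$ this is the definition of Palm measures combined with Proposition \ref{prop-f}(a); it is the Georgii--Nguyen--Zessin formula, cf.\ \cite{GY}. Adding a point of $B$ does not change $X\cap C$. Multiplying $\Phi$ by functions of $X\cap C$, we thus get \eqref{gnz} almost surely for each fixed $\Phi$. It remains to let $\Phi$ run over the indicators of a countable generating algebra in each of the spaces $(B\cap r_n\DD)\times\Conf(\DD)$.

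Cauchy's determinant identity reads
\begin{equation}\label{cauchydet}
\det\big(L_X(x_i,x_j)\big)=\prod_iL_X(x_i,x_i)\prod_{i<j}|b_{x_i}(x_j)|^2 .
\end{equation}
Iterating \eqref{gnz} and using \eqref{add}, we therefore obtain
\begin{equation}\label{gnzk}
\E_Y\sum_{\mathbf x}\Phi(\mathbf x,X)=\E_Y\int_{B^k}\Phi(\mathbf x,X\cup\mathbf x)\det\big(L_X(x_i,x_j)\big)\,d\mu^{\otimes k}(\mathbf x),
\end{equation}
where the sum is over ordered $k$-tuples of distinct particles of $X\cap B$.

\subsection{Averaged kernels, boundary values and the Cauchy formula}

From now on we \emph{define}
\begin{equation}\label{KY}
K_Y(z,w)=\E_YL_X(z,w)=\frac{\E_Y\big[f(z)\overline{f(w)}\big]}{1-z\bar w},\qquad k_w=K_Y(\cdot,w),
\end{equation}
and we shall show that this is the reproducing kernel of $\HH_Y$. For $1<s\le2$ and a random Hardy function $g\in L^s(\Prob_Y;H^s)$, put
\[
Tg(z)=\E_Y\big[f_X(z)g_X(z)\big],\qquad \RR^s=T\big(L^s(\Prob_Y;H^s)\big).
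\]
The functions $Tg$ are holomorphic and vanish on $Y$. H\"older's inequality for the measure $\Prob_Y\times m$, together with $\E_Y\Lambda_k<\infty$, gives
\begin{equation}\label{Tbound}
\sup_r\|(\widetilde{Tg})_r\|_p\le c(Y,p,s)\,\|g\|_{L^s(\Prob_Y;H^s)},\qquad 1\le p<s .
\end{equation}
Since $|\tilde k_w(z)|^2\le c(Y,w)\,\E_Y\Psi(z)$, we also have
\begin{equation}\label{kbound}
\sup_r\|(\tilde k_w)_r\|_p<\infty\qquad\text{for all }p<\infty .
\end{equation}
For $s=2$, the value $Tg(w)$ is the scalar product of $g$ with $\overline{f(w)}(1-z\bar w)^{-1}$, and $T$ maps the latter element to $k_w$. Hence $\RR^2$, with the quotient norm, is the Hilbert space with reproducing kernel $K_Y$.

\begin{proposition}\label{prop-det}
For almost every $Y$, the measure $\Prob(\,\cdot\,|Y;C)$ is determinantal with the kernel \eqref{KY}, and restriction to $B$ is a contraction $J\colon\RR^2\to L^2(B,\mu)$.
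\end{proposition}

The adjoint of $J$ is given by $J^*\phi(w)=\int_BK_Y(w,x)\phi(x)\,d\mu(x)$, and the operator with kernel $K_Y$ in $L^2(B,\mu)$ is $JJ^*$. In the rest of the paper
\[
q=15/14,\qquad\text{so that}\quad \RR^2\subset\RR^q .
\]

\begin{proposition}\label{prop-bdry}
For almost every $Y$ and $\Prob_Y$-almost every $X$, all $h\in\RR^q$ have the following properties.
\begin{enumerate}
\item[(a)] $\int_{\TT\setminus E}|\tilde h_r|\,dm\to0$ as $r\to1$.
\item[(b)] The function $h/f_X$ has finite radial limits almost everywhere on $E$. They are non-zero almost everywhere on $E$ unless $h=0$. We denote by $h^*=h^*_X$ the limit function, extended by zero to $\TT\setminus E$.
\item[(c)] If $1<p<p_0$ and $M=\sup_r\|\tilde h_r\|_{p_0}<\infty$, then $\|h^*\|_p\le c(X,p,p_0)M$,
\[
\|\tilde h_{r_n}-h^*\tilde f_{r_n}\|_p\to0,\qquad\text{and}\qquad
\tilde h_{r_n}\overline{\tilde f_{r_n}}\to h^*\ \text{ weakly in }L^p(\TT).
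\]
\item[(d)] If $\sup_r\|\tilde h_r\|_p<\infty$ for all $p<2$, then $[h]=\|h^*\|_2\in[0,\infty]$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop-cauchy}
For almost every $Y$ we have $\HH_Y\subset\RR^q$, and for all $h\in\HH_Y$ and $w\in\DD$,
\begin{equation}\label{cauchy}
h(w)=\int_Bh\,\overline{k_w}\,d\mu+\E_Y\Big[f_X(w)\int_\TT\frac{h_X^*(\zeta)}{1-w\bar\zeta}\,dm(\zeta)\Big].
\end{equation}
\end{proposition}

\begin{proof}[Derivation of Theorems \ref{main} and \ref{dichotomy}]
Fix $Y$ satisfying Propositions \ref{prop-det}--\ref{prop-cauchy}, and one configuration $X_0$ satisfying Proposition \ref{prop-bdry}. By Propositions \ref{prop-cauchy} and \ref{prop-bdry}(d), the quantity $\|h\|^2$ in \eqref{space} comes from the non-negative Hermitian form
\[
\langle h,u\rangle=\int_Bh\bar u\,d\mu+\int_Eh^*_{X_0}\overline{u^*_{X_0}}\,dm
\]
on $\HH_Y$. By \eqref{kbound} and Proposition \ref{prop-det}, $k_w\in\HH_Y$. For $h\in\HH_Y$ we compute the limit of
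\[
I_n=\int\tilde h_{r_n}\overline{(\tilde k_w)_{r_n}}\,dm
\]
in two ways. Apply Proposition \ref{prop-bdry}(c) at $X_0$, using the norm convergence for $h$, the bound \eqref{kbound}, and the weak convergence in $L^2$ for $k_w$. This gives
\begin{equation}\label{In}
I_n\to\int h^*_{X_0}\overline{(k_w)^*_{X_0}}\,dm .
\end{equation}
On the other hand, by \eqref{KY},
\[
I_n=\E_Y\Big[f(w)\int\frac{\tilde h_{r_n}(\zeta)\overline{\tilde f_{r_n}(\zeta)}}{1-wr_n\bar\zeta}\,dm(\zeta)\Big].
\]
The expression in brackets is dominated by a multiple of $|f(w)|\Lambda_2^{1/4}\sup_r\|\tilde h_r\|_{4/3}$. By Proposition \ref{prop-bdry}(c), $I_n$ therefore tends to the last term of \eqref{cauchy}. Consequently,
\begin{equation}\label{repro}
h(w)=\langle h,k_w\rangle,\qquad h\in\HH_Y,\ w\in\DD .
\end{equation}
In particular the form is definite, and the norms of $\HH_Y$ and $\RR^2$ agree on the linear span of the $k_w$.

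Take $h\in\RR^2$ and a sequence $h_j$ in this span converging to $h$ in $\RR^2$. Then $Jh_j\to Jh$ in $L^2(B,\mu)$. The functions $(h_j)^*_{X_0}$ form a Cauchy sequence in $L^2(\TT)$, and they converge to $h^*_{X_0}$ in $L^{3/2}(\TT)$ by \eqref{Tbound} and Proposition \ref{prop-bdry}(c). By Proposition \ref{prop-bdry}(d), $h\in\HH_Y$ and $\|h\|=\|h\|_{\RR^2}$. So $\RR^2$ is a complete subspace of $\HH_Y$. Its orthogonal complement is zero by \eqref{repro}, whence $\HH_Y=\RR^2$ isometrically. Together with Proposition \ref{prop-det}, this proves the first assertion of Theorem \ref{main}.

We always have $[h]\le\limsup_r\|\tilde h_r\|_2$. For $h=k_w$ equality holds, by \eqref{In} and \eqref{mono}. This gives \eqref{extremal}.

If $m(E)=0$, then $[\,\cdot\,]$ vanishes on $\HH_Y$, so $J$ is an isometry and $JJ^*$ is an orthogonal projection. Let $m(E)>0$. Proposition \ref{prop-bdry}(b),(d) gives $[h]>0$, that is, $\|Jh\|<\|h\|$, for all non-zero $h\in\HH_Y$. If $JJ^*\phi=\phi$, then $h=J^*\phi$ satisfies $\|Jh\|=\|\phi\|\ge\|h\|$, so $h=0$ and $\phi=0$. The spectral theorem now defines $L=K_Y(1-K_Y)^{-1}$. Finally, a function $h\in A^2(\mu)$ vanishing on $Y$ lies in $\HH_Y$ and has $[h]=0$, so it is zero.
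\end{proof}

The remaining sections prove the four propositions and Corollary \ref{blaschke}.

\section{Proof of Proposition \ref{prop-f}}

\subsection{Convergence of the product}
Fix $r<1$. For $|z|\le r$ and $|x|\ge(1+r)/2$, the branch
\[
\log b_x(z)=\log|x|+\log(1-z/x)-\log(1-\bar xz)
\]
is $O(1-|x|)$, and its average over the argument of $x$ is $\log|x|$. For large $n$, the ratio of two consecutive terms in \eqref{fdef} is thus the exponential of the centred sum of $\log b_x(z)$ over the particles with $r_n\le|x|<r_{n+1}$. By \eqref{var}, the expected norm of this centred sum in $L^2(r\DD,A)$ is $O(\sqrt{1-r_n})$, which is summable. The sums are holomorphic in $z$, so their series almost surely converges locally uniformly in $r\DD$. Hence $\Prob(\mathscr Z)=1$.

By \eqref{var}, centred linear statistics extend by continuity to all of $L^2(\rho)$. Let $S_z$ be the centred statistic of the function $x\mapsto\log|b_x(z)|$. Theorem 1.4 of \cite{BQ}, whose hypothesis $\int(1-|x|)^2d\rho<\infty$ is satisfied, states that $e^{2S_z}$ is integrable and that $d\Prob^z/d\Prob=e^{2S_z}/\E e^{2S_z}$.

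The mean of $\log|b_x(z)|$ over the circle $|x|=t$ is $\log\max(t,|z|)$, and $\rho(t\DD)=\alpha t^2/(1-t^2)$. Therefore, for $r_n>|z|$,
\[
\int_{|x|<r_n}\big(\log|b_x(z)|-\log|x|\big)\,d\rho(x)=-\frac\alpha2\log(1-|z|^2).
\]
It follows that $\Psi(z)=\kappa^2e^{2S_z}$ almost surely. By M\"obius invariance, the joint law of $S_z,\lambda(z),N(z)$ does not depend on $z$. In particular $\E\Psi(z)=1$, and (a) is proved.

\subsection{Moments}
It is enough to prove (b) for $z=0$. The variable $N(0)$ is a sum of independent Bernoulli variables with finite total mean, so it has all moments. By \cite[Theorem 4.7.1]{HKPV}, the set $\{|x|^2:x\in X\}$ has the law of $\{U_k:k\ge1\}$, where the $U_k$ are independent and $U_k$ is $\mathrm{Beta}(k,\alpha)$. In this representation $2S_0=\sum_kV_k$, where $V_k=\log U_k-\E\log U_k$. The series converges in $L^2$, because $\sum_k\E\log^2U_k=4\int\log^2|x|\,d\rho<\infty$.

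For $a>-k$ we have
\[
\E U_k^a=\frac{\Gamma(k+a)\Gamma(k+\alpha)}{\Gamma(k)\Gamma(k+\alpha+a)} .
\]
The second derivative in $a$ of the logarithm of this expression is $O(k^{-2})$ as $k\to\infty$, locally uniformly in $a$. So $\log\E e^{aV_k}=O(k^{-2})$. By Fatou's lemma, $\exp(a\sum_{k\ge l}V_k)$ is integrable whenever $a>-l$. The case $l=1$ gives the moments of $\Psi(0)$. Since $\lambda(0)^2\le U_1$, we have $\lambda(0)^2/\Psi(0)\lesssim\exp(-\sum_{k\ge2}V_k)$, and the case $l=2$, $a=-3/2$ completes the proof of (b).

\subsection{Covariances}
Formulas \eqref{cauchydet} and \eqref{gnzk} rely only on (a). For $C=\varnothing$ they give
\begin{equation}\label{moments}
\E\prod_i\Psi(z_i)\cdot\prod_{i<j}|b_{z_i}(z_j)|^2=\frac{\det\big(K(z_i,z_j)\big)}{\prod_iK(z_i,z_i)},
\end{equation}
first for almost all tuples and then, by continuity, for all of them. Put
\[
\theta=\theta(z,w)=1-|b_z(w)|^2=\frac{(1-|z|^2)(1-|w|^2)}{|1-z\bar w|^2}.
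\]
Apply \eqref{moments} to distinct points $z_1,\dots,z_k,w_1,\dots,w_k$, and bound the determinant by the product of its two diagonal $k\times k$ minors (Fischer's inequality). Cancelling the common factors and letting $z_i\to z$, $w_i\to w$, we find
\[
(1-\theta)^{k^2}\,\E\big[\Psi(z)^k\Psi(w)^k\big]\le\big(\E\Psi(0)^k\big)^2 .
\]
Therefore
\begin{equation}\label{cov}
\operatorname{Cov}\big(\Psi(z)^k,\Psi(w)^k\big)\le k^2\,\theta(z,w)\,\E\Psi(0)^{2k}.
\end{equation}
For $k=1$, \eqref{moments} shows that the covariance equals $(\theta-\theta^{\alpha+1})/(1-\theta)\ge0$. Furthermore,
\[
\int\theta(z,w)\sqrt{1-|w|^2}\,d\rho(w)=\alpha(1-|z|^2)\int_0^1\frac{(1-t)^{-1/2}}{1-|z|^2t}\,dt\lesssim\sqrt{1-|z|^2}.
\]
By Schur's test, the kernel $\theta$ defines a bounded operator in $L^2(\rho)$. This proves (c).

By \eqref{cov}, for any arc $I\subset\TT$,
\[
\Var\int_I\Psi_r^k\,dm\lesssim\iint\theta(r\zeta,r\eta)\,dm(\zeta)\,dm(\eta)=\frac{1-r^2}{1+r^2},
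\]
and the right-hand side is summable along $r_n$. Taking $I=\TT$, we see that $\sup_n\int\Psi_{r_n}^kdm$ is square integrable, and by \eqref{mono} so is $\Lambda_k$. Taking $k=1$, we see that almost surely $\int_I\Psi_{r_n}dm\to m(I)$ for all arcs whose endpoints have rational arguments. As $\Psi_{r_n}$ is bounded in every $L^k(\TT)$, (d) follows. \qed

\section{Proof of Proposition \ref{prop-det}}

By \eqref{gnzk}, the correlation functions of $\Prob(\,\cdot\,|Y;C)$ with respect to $\mu$ are $\E_Y\det(L_X(x_i,x_j))$. It therefore suffices to prove that, for almost every $Y$,
\begin{gather}
\E_Y\det\big(L_X(x_i,x_j)\big)=\det\big(K_Y(x_i,x_j)\big),\label{wick}\\
\int_B\Big|\sum_jc_jk_{x_j}\Big|^2d\mu\le\sum_{i,j}\bar c_ic_jK_Y(x_i,x_j)\label{contr}
\end{gather}
for all finite collections $x_j\in\DD$, $c_j\in\mathbb C$.

First let $C$ be relatively compact. The norms of $L^2(B,\mu)$ and $L^2(\DD,\mu)$ are then equivalent on $A^2(\mu)$. By \cite[Definition 1.10 and Proposition 2.5]{BQS}, see also \cite[\S2.7.1]{BFQ}, the conditional measure is determinantal, and its kernel $K'$ is the reproducing kernel of $\{h\in A^2(\mu):h|_Y=0\}$ for the norm of $L^2(B,\mu)$. Comparing first correlation functions gives $K'(x,x)=K_Y(x,x)$ on an annulus. Both kernels are holomorphic in $(z,\bar w)$, so $K'=K_Y$. Thus \eqref{contr} holds with equality. Comparing higher correlation functions gives \eqref{wick} on an open set, and hence everywhere by real analyticity.

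For general $C$, apply this to $C_n=C\cap r_n\DD$. The $\sigma$-algebras generated by $X\cap C_n$ increase to the one generated by $X\cap C$. On compact sets, $L_X$ and $\det(L_X(x_i,x_j))$ are continuous functions with integrable supremum norms. By the martingale convergence theorem for Banach-valued conditional expectations, their conditional expectations given $X\cap C_n$ almost surely converge locally uniformly to those given $X\cap C$. So \eqref{wick} passes to the limit. So does \eqref{contr}, by Fatou's lemma and the inclusion $B\subset\DD\setminus C_n$. \qed

\section{Proof of Proposition \ref{prop-bdry}}

\subsection{Decay over the complement of $E$}
The reason for (a) is that, near a point outside $E$, the unknown particles randomize the phase of $f$. The functions $g_X(z)=\xi(X)z^j$, where $|\xi|\le1$ and $\xi$ depends only on $X\cap r_l\DD$ for some $l$, span a dense subspace of $L^q(\Prob_Y;H^q)$. By \eqref{Tbound}, it suffices to prove (a) for $h=\E_Y[\xi f]$, with an exceptional set of $Y$ depending only on $l$.

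For $n>l$ and $\zeta\in\TT$, let $B_n=B\cap\{r_l\le|x|<r_n\}$ and
\[
v_n(\zeta)=\int_{B_n}|1-b_x(\zeta)|^2d\rho(x),\qquad
\phi_{n,\zeta}(x)=\chi_{B_n}(x)\,\frac{1-\overline{b_x(\zeta)}}{1+v_n(\zeta)} .
\]
Since
\[
|1-b_x(\zeta)|=\frac{(1-|x|)\,\big|\zeta+x/|x|\big|}{|\zeta-x|},
\]
we have $v_n(\zeta)\to\infty$ for every $\zeta\notin E$. For $0<r\le1$ put
\[
W_{n,r}(\zeta)=\sum_{x\in X}\phi_{n,\zeta}(x)-\int\phi_{n,\zeta}(x)\,b_x(r\zeta)\,\Psi(x)\,d\rho(x).
\]
Let $r<1$. Adding a point of $B_n$ does not change $\xi$. So \eqref{gnz}, applied to $\Phi(x,X)=\phi_{n,\zeta}(x)\xi(X)f_X(r\zeta)$, and \eqref{add} give $\E_Y[\xi f(r\zeta)W_{n,r}(\zeta)]=0$. In other words,
\[
\tilde h_r(\zeta)=\E_Y\big[\xi\,\tilde f_r(\zeta)\,(1-W_{n,r}(\zeta))\big].
\]
For fixed $n$ we have $|W_{n,r}-W_{n,1}|\le c_n(1-r)\sup_{|x|\le r_n}\Psi(x)$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{off}
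\limsup_{r\to1}\Big(\int_{\TT\setminus E}|\tilde h_r|\,dm\Big)^2\le\E_Y\Lambda_1\cdot\inf_{n>l}\E_Y\int_{\TT\setminus E}|1-W_{n,1}|^2dm .
\end{equation}
Under $\Prob$, the variable $W_{n,1}(\zeta)$ has mean $v_n/(1+v_n)$. By \eqref{var} and Proposition \ref{prop-f}(c), its variance is $\lesssim\int|\phi_{n,\zeta}|^2d\rho=v_n/(1+v_n)^2$. Hence
\[
\E\int_{\TT\setminus E}|1-W_{n,1}|^2dm\lesssim\int_{\TT\setminus E}\frac{dm}{1+v_n}\to0 .
\]
The infimum in \eqref{off} thus vanishes for almost every $Y$, and (a) is proved.

\subsection{Radial limits on $E$}
We use Privalov's sawtooth construction. For $j\in\mathbb N$ put
\begin{gather*}
E_j=\Big\{\zeta\in\TT:\int_B|\zeta-x|^{-2}dA(x)\le j\Big\},\\
F_j=\big\{\zeta\in E_j:\ m(E_j\cap\{\eta:|\eta-\zeta|\le t\})\ge t/j\ \text{ for all }t\in(0,1]\big\}.
\end{gather*}
These sets are closed. By the Lebesgue density theorem, the $F_j$ cover almost all of $E$. It suffices to prove (b) on one non-empty set $F=F_j$.

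Let $\Omega$ be the union over $\zeta\in F$ of the interiors of the convex hulls of $\{\zeta\}\cup\{|z|\le1/\sqrt2\}$. This is a Jordan domain with rectifiable boundary, and $\partial\Omega\cap\TT=F$. A bounded holomorphic function in such a domain has non-tangential limits almost everywhere with respect to arc length, and they are non-zero almost everywhere unless the function is zero; see \cite[Chapter 10]{Duren} and \cite[Chapter III]{Koosis}. So it is enough to show that $h/f$ is a quotient of two bounded holomorphic functions in $\Omega$.

Every $x\in\Omega$ is at distance $\lesssim1-|x|$ from $F$, so $\int_{E_j}|\eta-x|^{-2}dm(\eta)\gtrsim j^{-1}(1-|x|)^{-1}$. Integrating over $B\cap\Omega$ gives
\[
\int_{B\cap\Omega}(1-|x|)\,d\rho(x)\lesssim j^2 .
\]
Thus $X\cap B\cap\Omega$ almost surely satisfies the Blaschke condition. Let $\beta$ be the corresponding Blaschke product. As $h$ vanishes on $Y$, the function $\beta h/f$ is holomorphic in $\Omega$.

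Write $h=Tg$. The exponent conjugate to $q$ is $15$, so Young's inequality gives, away from $X$,
\[
\log^+|\beta h/f|\le|\tilde h|+\Psi^{-1/2}\le\E_Y|g|^q+\E_Y\Psi^{15/2}+\Psi^{-1/2}.
\]
Let $\psi\colon\DD\to\Omega$ be a conformal map with $\psi(0)=0$. By Littlewood's subordination theorem,
\begin{equation}\label{nevan}
\int\log^+\big|(\beta h/f)(\psi(r\zeta))\big|\,dm(\zeta)\le\E_Y\|g\|_{H^q}^q+Z_r,
\end{equation}
where
\[
Z_r=\int\big(\E_Y\Psi^{15/2}+\Psi^{-1/2}\big)(\psi(r\zeta))\,dm(\zeta).
\]
The variable $Z_r$ does not involve $h$. The map $\psi$ is not random, so by Proposition \ref{prop-f}(b) the expectation $\E Z_r$ is finite and independent of $r$. By Fatou's lemma, $\liminf_nZ_{r_n}<\infty$ almost surely. The left-hand side of \eqref{nevan} increases with $r$, so on this event it is bounded. Hence $(\beta h/f)\circ\psi$ belongs to the Nevanlinna class and is a quotient of bounded holomorphic functions. This proves (b). Since $h^*_X(\zeta)$ can be computed along the sequence $r_n$, it is jointly measurable in $(X,\zeta)$.

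\subsection{Conclusion of the proof of Proposition \ref{prop-bdry}}
Fix $X$ satisfying (b) and Proposition \ref{prop-f}(d). The functions $\tilde f_r$ are bounded in every $L^k(\TT)$. By (a) and (b), the functions
\[
e_n=\tilde h_{r_n}-h^*\tilde f_{r_n}\qquad\text{and}\qquad
e_n\overline{\tilde f_{r_n}}=\tilde h_{r_n}\overline{\tilde f_{r_n}}-h^*\Psi_{r_n}
\]
tend to zero in measure. Recall that a sequence that is bounded in $L^p(\TT)$, $1<p<\infty$, and tends to zero in measure, tends to zero weakly in $L^p$ and in norm for all smaller exponents. Let $\chi_R$ be the indicator of $\{|h^*|\le R\}$.

Under the assumption of (c), H\"older's inequality gives $\|\tilde h_r\tilde f_r\|_p\le c(X,p,p_0)M$. Since $\Psi_{r_n}\to1$ weakly, it follows that $\chi_R\tilde h_{r_n}\overline{\tilde f_{r_n}}\to\chi_Rh^*$ weakly in $L^p$. Letting $R\to\infty$, we obtain the bound for $\|h^*\|_p$. This holds for every $p\in(1,p_0)$. So $e_n$ and $e_n\overline{\tilde f_{r_n}}$ are bounded, and therefore tend to zero, in $L^p$ for all such $p$, while $h^*\Psi_{r_n}\to h^*$ weakly. This proves (c).

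Under the assumption of (d), part (c) and \eqref{mono} give $[h]=\mathcal N(h^*)$, where
\[
\mathcal N(u)=\sup_{1\le p<2}\limsup_n\|u\tilde f_{r_n}\|_p .
\]
Let $u$ be bounded and $u_n=u\tilde f_{r_n}$. Then $\|u_n\|_2\to\|u\|_2$, the norms $\|u_n\|_4$ are bounded, and
\[
\|u_n\|_p\le\|u_n\|_2\le\|u_n\|_p^{\vartheta}\|u_n\|_4^{1-\vartheta},\qquad\vartheta=\frac{p}{4-p}.
\]
Letting $p\to2$, we get $\mathcal N(u)=\|u\|_2$. Hence $\mathcal N(h^*)\ge\sup_R\mathcal N(\chi_Rh^*)=\|h^*\|_2$. Conversely, if $h^*\in L^2$ and $p<2$, then
\[
\limsup_n\|h^*\tilde f_{r_n}\|_p\le\|\chi_Rh^*\|_2+c(X,p)\|(1-\chi_R)h^*\|_2,
\]
and the right-hand side tends to $\|h^*\|_2$ as $R\to\infty$. This proves (d). \qed

\section{Proof of Proposition \ref{prop-cauchy}}

\subsection{Integrability of $h/f$ near the circle}
Consider the probability space
\[
\Sigma=\big(\Conf(\DD)\times(1,2)\times\TT,\ \Prob_Y\times d\tau\times m\big).
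\]
For $0<\delta\le1/8$ and a random or non-random function $u$ on $\DD$, let $u^{(\delta)}$ be the function $u((1-\tau\delta)\zeta)$ on $\Sigma$.

\begin{lemma}\label{quot}
For almost every $Y$ there are a sequence $\delta_j\to0$ and a constant $c(Y)$ such that, for all $j$ and all holomorphic $h$,
\[
\big\|(\Psi^{-1/2})^{(\delta_j)}\big\|_{L^1(\Sigma)}\le c(Y),\qquad
\big\|(h/f)^{(\delta_j)}\big\|_{L^q(\Sigma)}\le c(Y)\sup_r\|\tilde h_r\|_{11/6}.
\]
\end{lemma}

\begin{proof}
Let $\nu_\delta$ be the law of the point $(1-\tau\delta)\zeta$. It is comparable to the restriction of $\delta\rho$ to $\{\delta<1-|z|<2\delta\}$. Let $\sigma_\delta$ be the restriction of $\delta\rho$ to $\{\delta/2<1-|z|<4\delta\}$; this is a radial measure whose mass is bounded in $\delta$. By Proposition \ref{prop-f}(b), the variables
\[
Q_\delta=\int(1+N)^{11}d\sigma_\delta+\int\big((\lambda^2/\Psi)^{3/2}+\Psi^{-1/2}\big)\,d\nu_\delta
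\]
have bounded expectations. By Fatou's lemma, for almost every $Y$ the numbers $\E_YQ_\delta$ are bounded along a subsequence $\delta_j$ of the negative powers of $2$. This gives the first estimate.

Let $\Delta(z)=\{w:|b_z(w)|<1/4\}$ be a disc for the pseudo-hyperbolic metric. Subharmonicity and the definition of $\lambda$ give
\[
|\tilde h(z)|^{5/3}\lesssim\int_{\Delta(z)}|\tilde h|^{5/3}d\rho,\qquad
\lambda(z)^{-5/3}\le4^{5/3}+\sum_{x\in X\cap\Delta(z)}|b_x(z)|^{-5/3}.
\]
As $5/3<2$, the second inequality and the invariance of $\rho$ imply $\int_{\Delta(w)}\lambda^{-5/3}d\rho\lesssim1+N(w)$. For $w\in\Delta(z)$, the ratio $(1-|w|)/(1-|z|)$ lies between $3/5$ and $5/3$. By Fubini's theorem and H\"older's inequality,
\[
\E_Y\int\Big|\frac{\tilde h}{\lambda}\Big|^{5/3}d\nu_\delta
\lesssim\E_Y\int|\tilde h|^{5/3}(1+N)\,d\sigma_\delta
\lesssim\sup_r\|\tilde h_r\|_{11/6}^{5/3}\,(\E_YQ_\delta)^{1/11}.
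\]
Finally, $|h/f|=(|\tilde h|/\lambda)\cdot(\lambda/\sqrt\Psi)$ and $1/q=3/5+1/3$. One more application of H\"older's inequality gives the second estimate.
\end{proof}

\subsection{Averaging the residues}
For $x\notin X$, formula \eqref{add} gives
\[
\frac{f_{X\cup\{x\}}(w)}{f'_{X\cup\{x\}}(x)\,(w-x)}\cdot L_X(x,x)
=\frac{f_X(w)(1-|x|^2)}{f_X(x)(1-w\bar x)}\cdot\frac{|f_X(x)|^2}{1-|x|^2}=L_X(w,x).
\]
By \eqref{gnz}, for every bounded Borel $\phi$ with compact support in $\DD$ we therefore have
\begin{equation}\label{lagrange}
\E_Y\sum_{x\in X\cap B}\frac{\phi(x)f(w)}{f'(x)(w-x)}=\int_BK_Y(w,x)\phi(x)\,d\mu(x)=J^*\phi(w),
\end{equation}
with absolute convergence. Thus $J^*$ is the conditional expectation of Lagrange interpolation at the unknown particles.

\subsection{Conclusion of the proof of Proposition \ref{prop-cauchy}}
Let $h\in\HH_Y$. The function $h/f$ is meromorphic, with at most simple poles, all of them in $X\cap B$. If $|w|<r$ and the circle $r\TT$ carries no particle, the residue theorem gives
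\begin{equation}\label{residue}
h(w)=\sum_{x\in X\cap B,\ |x|<r}\frac{h(x)f(w)}{f'(x)(w-x)}+f(w)\int_\TT\frac{(h/f)(r\zeta)}{1-w\bar\zeta/r}\,dm(\zeta).
\end{equation}
Since $[h]<\infty$, Lemma \ref{quot} shows that the functions $G_j=(h/f)^{(\delta_j)}$ are bounded in $L^q(\Sigma)$. Passing to a subsequence, we may assume that they converge weakly to some $G$.

Put $r=1-\tau\delta_j$ in \eqref{residue} and integrate with respect to $\Prob_Y\times d\tau$. By \eqref{lagrange}, the sum contributes $\int_1^2J^*(\chi_{r\DD}h)(w)\,d\tau$. This tends to $J^*h(w)$, because $h\in L^2(B,\mu)$. In the second term, $f(w)/(1-w\bar\zeta/r)$ converges in the norm of $L^{15}(\Sigma)$. We obtain
\begin{equation}\label{weak}
h(w)=J^*h(w)+\E_Y\big[f(w)g(w)\big],\qquad
g_X(w)=\int_1^2\!\!\int_\TT\frac{G(X,\tau,\zeta)}{1-w\bar\zeta}\,dm(\zeta)\,d\tau .
\end{equation}
By the M.~Riesz projection theorem, $g\in L^q(\Prob_Y;H^q)$. Since $J^*h\in\RR^2$, we conclude that $h\in\RR^q$.

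Proposition \ref{prop-bdry} now applies to $h$ and identifies $G$. On $\{\zeta\in E\}$, part (b) gives $G_j\to h^*_X(\zeta)$ almost everywhere. On $\{\zeta\notin E\}$, we use $|h/f|=|\tilde h|\Psi^{-1/2}$, the first estimate of Lemma \ref{quot} and part (a):
\[
\Big(\int_{\Sigma\cap\{\zeta\notin E\}}|G_j|^{1/2}\Big)^2\le c(Y)\sup_{r\ge1-2\delta_j}\int_{\TT\setminus E}|\tilde h_r|\,dm\to0 .
\]
So $G_j\to h^*$ in measure on $\Sigma$. As the $G_j$ are bounded in $L^q(\Sigma)$, their weak limit is $G=h^*$, and \eqref{weak} becomes \eqref{cauchy}. \qed

\medskip
This completes the proofs of Theorems \ref{main} and \ref{dichotomy}.

\section{Proof of Corollary \ref{blaschke}}

By assumption, $\E\sum_{x\in X\cap B}(1-|x|)<\infty$. So the Blaschke product $\beta_X=\prod_{x\in X\cap B}b_x$ almost surely converges, $Y\in\mathscr Z$, and $f_X=\beta_Xf_Y$. Since $\int|\zeta-x|^{-2}dm(\zeta)=(1-|x|^2)^{-1}$, we also have $m(E)=1$.

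Every $h\in\HH_Y=\RR^2$ has the form $Tu=f_Yg$ with $g=\E_Y[\beta_Xu_X]\in H^2$. Then $h^*=g/\beta_X$ on $\TT$, and $[h]=\|g\|_{H^2}$ by Proposition \ref{prop-bdry}(d).

Conversely, let $g\in H^2$ and assume that $h=f_Yg\in L^2(B,\mu)$. For a bounded Borel function $\phi$ with compact support in $\DD$, define a random element of $H^2$ by
\[
P\phi(z)=\sum_{x\in X\cap B}\frac{\phi(x)\beta_X(z)}{f_X'(x)(z-x)} .
\]
Since $|\beta_X|=1$ almost everywhere on $\TT$,
\[
\|P\phi\|_{H^2}^2=\sum_{x,y\in X\cap B}\frac{\phi(x)\overline{\phi(y)}}{f_X'(x)\overline{f_X'(y)}\,(1-x\bar y)} .
\]
By \eqref{gnz} and \eqref{add}, the diagonal terms have conditional expectation $\int_B|\phi|^2d\mu$. For distinct $x,y\notin X$ and $X'=X\cup\{x,y\}$, formulas \eqref{add} and \eqref{cauchydet} give
\[
\frac{L_X(x,x)L_X(y,y)-|L_X(x,y)|^2}{f'_{X'}(x)\overline{f'_{X'}(y)}\,(1-x\bar y)}=-L_X(y,x).
\]
By \eqref{gnzk}, the off-diagonal terms have conditional expectation $-\|J^*\phi\|^2$. Hence
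\[
\E_Y\|P\phi\|_{H^2}^2\le\int_B|\phi|^2d\mu .
\]
It follows that $P(\chi_{r_n\DD}h)$ converges in $L^2(\Prob_Y;H^2)$ to some $u$. By \eqref{lagrange}, $\E_Y[f_Yu]=J^*h$. For $x\in X\cap B$ we have $P\phi(x)=\phi(x)/f_Y(x)$, so almost surely $u=g$ on $X\cap B$. Thus $v=(g-u)/\beta_X$ belongs to $L^2(\Prob_Y;H^2)$. Taking the expectation of the identity $h=f_Yu+f_Xv$, we get $h=J^*h+Tv\in\RR^2=\HH_Y$.

Finally, let $\rho(B)<\infty$, so that $X\cap B$ is almost surely finite. Apply \eqref{gnzk} to a function of $\mathbf x$ multiplied by the indicator of the event $X\cap B=\{x_1,\dots,x_k\}$. This shows that the $k$-particle part of $\Prob(\,\cdot\,|Y;C)$ is
\[
\frac{\eta}{k!}\det\big(L_Y(x_i,x_j)\big)\,d\mu^{\otimes k},\qquad \eta=\Prob_Y(X\cap B=\varnothing).
\]
The total mass is $1$, so $\eta>0$ and $\int_BL_Y(x,x)\,d\mu(x)<\infty$. The non-negative operator $L_Y$ is therefore of trace class, and $\eta^{-1}=\det(1+L_Y)$. \qed

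\end{document}
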